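# Optimal mixing networks are exactly paths for small cost exponents: a short proof for one source and one sink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport networks in fungi and slime molds mix the material that they carry. Mentus and Roper modeled the tradeoff between mixing and dissipation under a material budget $\sum\kappa_e^\gamma=C$ on the conductances. Their main theorem concerns a finite graph with one unit source and one unit sink, joined by some path with $m$ nodes. It states that, if the weight on dissipation stays away from the ends of an explicit interval associated with $m$, then for small $\gamma$ the high-flow part of an optimal network is a path with $m$ nodes. We give a short, self-contained proof that tracks a single quantity, the material spent outside the $m-1$ edges of largest conductance. Under the same hypotheses this quantity is zero, so the whole optimal network is a uniform path. An appendix extends the classification of optima to the ends of the interval. Our thresholds for $\gamma$ depend on the size of the graph.

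## 1. Introduction

Since Murray [6], the shapes of biological transport networks have been explained as compromises between friction and upkeep. When an edge of conductance $\kappa$ costs $\kappa^\gamma$ with $0<\gamma<1$, and the sources and sinks are fixed, networks that minimize dissipation have no loops [2, 3, 4]. As $\gamma\to0$ the cost comes to count edges, a limit studied recently for dissipation in [1, 7].

Foraging microorganisms must also disperse nuclei and chemical cues. Mentus and Roper [5] measured this function by a mixing entropy, and optimized it together with dissipation. With one source and one sink, their computed optima have loops at some values of $\gamma$ below 1, so the results for dissipation alone do not settle the problem. Their main theorem [5, Theorem 6.1] says that paths return at small $\gamma$: on suitable intervals of the dissipation weight, the *strong nodes* of an optimum form a path of prescribed length. Their proof, the only one known to us, finds a gap in the node flows and approximates the entropy by an entropy restricted to the nodes above that gap. It then combines Murray's law with Euler's formula. They leave open whether weak edges survive at every positive $\gamma$.

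Why should weak edges vanish altogether? Scale the budget so that it buys $m-1$ edges of unit conductance, and let $\mu$ be the material spent outside the $m-1$ edges of largest conductance. If the dissipation is bounded, this material carries so little flow that it gains only $o(1)\mu$ in entropy as $\gamma\to0$. Withholding it from a path raises the dissipation by an amount of order at least $\mu/\gamma$. Hence $\mu=0$. This comparison needs no gap in the flows, no restricted entropy and no appeal to Murray's law.

Several ingredients come from earlier work. From [5] we take the scaling of the budget, the ordering of nodes by pressure, and the plan of bounding edges through dissipation and nodes through entropy. For dissipation alone, Parameswaran et al. [7] bound the material outside a spanning tree as $\gamma\to0$, and observe that a sufficiently thin edge costs more than it returns.

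Section 2 describes the model. Section 3 gives two estimates, and Section 4 deduces the theorem. Appendix A, which that proof does not use, treats the weights at which the optimal length changes.

## 2. Mathematical model and mixing entropy

### 2.1. Flows and the routes of signals

The **ambient network** $G$ is a finite simple graph with $N$ nodes, including a source $s$ and a sink $t\neq s$. It need not be planar. A **network** $\kappa$ assigns a conductance $\kappa_e\ge0$ to each edge. If edges of positive conductance connect $s$ to $t$, Kirchhoff's laws give pressures $p_i$ and a unit flow $q_{ij}=\kappa_{ij}(p_i-p_j)$ from $s$ to $t$. The **dissipation** is
$$D=\sum_{e:\,\kappa_e>0}q_e^2/\kappa_e .$$
If they do not connect $s$ to $t$, the network has infinite cost, and we disregard it.

Write $x^+=\max\{x,0\}$. As in [5, (2.13)], the total flow through node $i$ is
$$f_i=\mathbf 1_{i=t}+\sum_j q_{ij}^+=\mathbf 1_{i=s}+\sum_j q_{ji}^+ .$$
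A signal at a node with $f_i>0$ steps to $j$ with probability $T_{ij}=q_{ij}^+/f_i$. At $t$ it leaves the network with the remaining probability. Pressure falls at every step, so a signal released at $s$ traces a simple path from $s$ to $t$, which we call the **route**. We need two standard facts.

**(F1)** *The route visits node $i$ with probability $f_i$ and uses edge $e$ with probability $|q_e|$. In particular $f_i\le1$.*

Indeed, both $f$ and the visiting probabilities solve $u_j=\mathbf 1_{j=s}+\sum_iu_iT_{ij}$, and this system determines $u$ recursively in order of decreasing pressure. The step $i\to j$ therefore has probability $f_iT_{ij}=q_{ij}^+$.

**(F2)** *Every edge satisfies $|q_e|\le D\kappa_e$.*

The pressure drops $|q_e|/\kappa_e$ along any route sum to $p_s-p_t$. Taking expectations and using (F1) gives $p_s-p_t=D$. Every edge that carries flow lies on some route, so its pressure drop is at most $D$.

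### 2.2. The mixing entropy

Let $P_{ji}$ be the probability that a signal released at $j$ visits $i$, with $P_{ii}=1$. The origins of the signals received at $i$ have distribution
$$\mathcal P_i(j)=\frac{f_jP_{ji}}{\sum_l f_lP_{li}} .$$
Nodes without flow are omitted. The denominator contains the term $f_i$, so
$$\mathcal P_i(j)\le f_j/f_i. \tag{2.1}$$
With natural logarithms, the **mixing entropy** is
$$H=\sum_i f_iH(\mathcal P_i),\qquad H(\mathcal P_i)=-\sum_j\mathcal P_i(j)\log\mathcal P_i(j).$$

### 2.3. The optimization problem and its values on paths

Given $0<\gamma<1$ and $c,C>0$, a network is **optimal** if it minimizes
$$\Theta=-H+cD\qquad\text{subject to}\qquad\sum_e\kappa_e^\gamma=C .$$

A path has **length** $m$ if it has $m$ nodes. A **uniform path** $\tau_m$ is a network that divides all the material equally among the edges of an $s$–$t$ path of length $m$. At its $r$-th node, $\mathcal P_i$ is uniform on $r$ nodes. Its cost is therefore
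$$\Theta_m=-\log m!+cD_m,\qquad D_m=(m-1)\Big(\frac{m-1}{C}\Big)^{1/\gamma}.$$
We use these formulas for every integer $m\ge1$, whether or not $G$ contains such a path. The costs $\Theta_m$ and $\Theta_{m+1}$ agree at the **crossover weight**
$$c_{m+1,m}=\frac{\log(m+1)}{D_{m+1}-D_m}.$$

Multiplying all conductances by $b>0$ replaces $C$ by $b^\gamma C$, preserves $H$, and divides $D$ and each $D_m$ by $b$. If $c$ is also multiplied by $b$, then all costs and all ratios $c/c_{m+1,m}$ are unchanged. We may therefore choose $C$ freely.

## 3. Bounds on mixing and dissipation

### 3.1. Nodes with little flow add little entropy

**Lemma 3.1.** *Let $W\ge0$, and suppose that $f_j\le W$ outside a set $A$ of $k$ nodes. Then*
$$H\le\log k!+4N^2W^{3/4}.$$
*In particular, every network has $H\le\log N!$.*

*Proof.* List $A$ in order of decreasing pressure, breaking ties arbitrarily. Let $i$ be its $r$-th node, and suppose $f_i>0$. At most $r$ nodes of $A$ send signals to $i$. By concavity, they contribute at most $r^{1/4}$ to $\sum_j\mathcal P_i(j)^{3/4}$. By (2.1), each node outside $A$ contributes at most $(W/f_i)^{3/4}$. Jensen's inequality, in the usual comparison of Shannon and Rényi entropies [8], gives
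$$H(\mathcal P_i)\le4\log\sum_j\mathcal P_i(j)^{3/4}\le4\log\Big(r^{1/4}+N(W/f_i)^{3/4}\Big)\le\log r+4N(W/f_i)^{3/4}.$$
Since $f_i\le1$, we obtain $f_iH(\mathcal P_i)\le\log r+4NW^{3/4}$. For $i\notin A$ we have $f_iH(\mathcal P_i)\le f_i^{3/4}\log N\le NW^{3/4}$. Summing over nodes proves the bound. For the last claim, let $A$ contain every node and take $W=0$. ∎

### 3.2. The thickest edges form a path or lose entropy

Fix $2\le m\le N$, put $n=m-1$, and choose $C=n$. Then $\tau_m$ has unit conductances and $D_m=n$.

Call the $n$ edges of largest conductance **thick**, breaking ties arbitrarily, and call the others **thin**. If $G$ has fewer than $n$ edges, all are thick. The material and the flow on the thin edges are
$$\mu=\sum_{e\text{ thin}}\kappa_e^\gamma\le n,\qquad W=\sum_{e\text{ thin}}|q_e| .$$
A thin edge costs no more than each of the $n$ thick edges, so it has $m\kappa_e^\gamma\le n$. It also has $\kappa_e^\gamma\le\mu$. By (F2),
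$$W\le N^2D\,\min\{\mu,\,n/m\}^{1/\gamma}. \tag{3.1}$$

**Lemma 3.2.** *Let $C=n=m-1$.*

*(i) If the thick edges do not form an $s$–$t$ path of length $m$, then $H\le\log(m-1)!+4N^2W^{3/4}$.*

*(ii) If they do, then*
$$H\le\log m!+4N^2W^{3/4},\qquad D\ge(1-2W)\Big(n+\frac\mu\gamma\Big).$$
*If in addition $\mu=0$ and $D\le n$, the network is a uniform path $\tau_m$.*

*Proof.* Let $U$ be the union of all $s$–$t$ paths made of thick edges. By (F1), the route uses a thin edge with probability at most $W$. Otherwise it stays in $U$. Thus $f_j\le W$ outside $U$, and Lemma 3.1 applies to the nodes of $U$.

The graph $U$ is empty or connected, and has at most $n$ edges. So it has at most $m$ nodes. If it has exactly $m$, it is a tree containing all the thick edges. A tree contains only one $s$–$t$ path, so $U$ is then that path. This proves both entropy bounds.

For the dissipation bound in (ii), we may assume $W\le1/2$. The route is the thick path with probability at least $1-W$, so each thick edge has $q_e^2\ge(1-W)^2\ge1-2W$, and has positive conductance. For $x>0$, convexity gives $x^{-1/\gamma}\ge1+(1-x)/\gamma$, with equality only at $x=1$. Taking $x=\kappa_e^\gamma$,
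$$D\ge(1-2W)\sum_{e\text{ thick}}\frac1{\kappa_e}\ge(1-2W)\sum_{e\text{ thick}}\Big(1+\frac{1-\kappa_e^\gamma}{\gamma}\Big)=(1-2W)\Big(n+\frac\mu\gamma\Big).$$
If $\mu=0$, the thin edges have zero conductance and $W=0$. Then $D\le n$ forces equality above, so every thick edge has conductance 1. ∎

## 4. Optimal networks are exactly paths when $\gamma$ is small

As in [5], the parameter $\sigma$ is the fraction of the interval between two consecutive crossover weights that the theorem covers.

**Theorem 4.1.** *Let $G$ have $N$ nodes, one unit source and one unit sink, and let it contain a source–sink path of length $m$. Let $0<\sigma<1$ and $\rho=\frac12(1-\sigma)(c_{m,m-1}-c_{m+1,m})$. There is $\Gamma>0$, depending only on $N$ and $\sigma$, such that whenever $0<\gamma<\Gamma$ and*
$$c_{m+1,m}+\rho<c<c_{m,m-1}-\rho,$$
*the optimal networks are precisely the uniform paths $\tau_m$ in $G$.*

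*Proof.* Choose $C=n=m-1$. The symbols $O(1)$ and $o(1)$ refer to $\gamma\to0$, with bounds depending only on $N$ and $\sigma$. In particular, they are uniform in $c$ and in the network.

We have $D_{m-1}\to0$, $D_m=n$ and $D_{m+1}\to\infty$. The ends of the allowed range of $cn$ therefore tend to $\frac12(1\mp\sigma)\log m$. Put $a=\frac14(1-\sigma)\log m$. For small $\gamma$,
$$a\le cn\le\log m-a. \tag{4.1}$$

Take any network satisfying the budget with $\Theta\le\Theta_m$, that is,
$$c(D-n)\le H-\log m!. \tag{4.2}$$
Since $G$ contains a $\tau_m$, and each $\tau_m$ has cost $\Theta_m$, it suffices to show that this network is a $\tau_m$.

*The thin edges carry little flow.* By (4.1), (4.2) and $H\le\log N!$, we have $D=O(1)$. For $\gamma<1/2$, (3.1) gives $W\le N^2D\,(n/m)^{1/\gamma-2}\mu^2=o(1)\mu^2$. Since $\mu\le n$,
$$W+W^{3/4}\le o(1)\,\mu=o(1). \tag{4.3}$$

*The thick edges form a path.* By (4.1) and (4.2),
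$$H\ge\log m!-cn\ge\log(m-1)!+a .$$
For small $\gamma$, this and (4.3) exclude case (i) of Lemma 3.2. So case (ii) holds, and for small $\gamma$,
$$D-n\ge(1-2W)\frac\mu\gamma-2nW\ge\frac{\mu}{2\gamma}. \tag{4.4}$$

*The thin edges have no material.* Combining (4.1)–(4.4) with the entropy bound of case (ii),
$$\frac{a}{2n\gamma}\,\mu\le c(D-n)\le4N^2W^{3/4}\le o(1)\,\mu .$$
For small $\gamma$ this forces $\mu=0$, and then $D\le n$. By Lemma 3.2(ii), the network is a $\tau_m$. ∎

To recover the formulation in [5], order the node flows as $f_1\ge\dots\ge f_N$ and put $f_{N+1}=0$. For $0<\delta<1$, the strong nodes $\mathcal F_\delta$ are the first $k$ nodes, where $k$ is the least index with $\delta f_k>f_{k+1}$. They are joined by the edges carrying their largest inflows and outflows. Under the hypotheses above, [5, Theorem 6.1] asserts that there are $\epsilon,\Gamma>0$ such that, for $\gamma<\Gamma$, the network $\mathcal F_\delta$ of an optimum is a path of length $m$. There $\delta$ is chosen so that the entropy restricted to $\mathcal F_\delta$ is within $\epsilon$ of $H$.

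On $\tau_m$, the node flows equal 1 along the path and 0 elsewhere. So $\mathcal F_\delta$ is that path for *every* $\delta\in(0,1)$, and Theorem 4.1 gives the assertion with any $\epsilon>0$.

## 5. Discussion

The proof uses only one property of the entropy on general networks, namely Lemma 3.1. Because its error term is a power of the thin flow, the entropy gained from thin edges can be compared directly with the material they consume. This replaces the approximation by strong nodes in [5]. It also answers a question in the discussion of that paper: under the hypotheses of Theorem 4.1, weak edges are entirely absent below a positive value of $\gamma$.

The threshold that we obtain depends on $N$. We do not prove that it is close to the value $\gamma\approx0.45$ observed numerically in [5] on a $5\times5$ grid. The argument also does not address several sources or sinks, or the loopy optima found at larger $\gamma$.

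## Appendix A. Optimal networks at the crossover weights

Mentus and Roper [5, Section 6] expected that, as $\gamma\to0$, the only optima at a crossover weight would be paths of the two adjacent lengths. The estimates of Section 3 prove this, provided that $G$ contains a source–sink path of one of those lengths. They also remove the dependence on $\sigma$.

**Proposition A.1.** *There is $\Gamma_N\in(0,1)$, depending only on $N$, with the following property. If $0<\gamma<\Gamma_N$ and $c>0$, then every network that satisfies the budget and has $\Theta\le\Theta_k$ for all $k\ge1$ is a uniform path.*

*Proof.* Here asymptotic bounds depend only on $N$. The hypothesis reads
$$c(D-D_k)\le H-\log k!\qquad(k\ge1). \tag{A.1}$$
Taking $k=N$ gives $D\le D_N$. Let $m$ be least with $D\le2D_m$. Since $D>0=D_1$, we have $2\le m\le N$. Rescale to $C=n=m-1$, so that $2D_{m-1}<D\le2n$. The estimate (4.3) required only $D=O(1)$, so it still holds.

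Suppose that case (i) of Lemma 3.2 occurs. Then $m\ge3$, since for $m=2$ every route would use a thin edge and we would have $W\ge1$. Put $\lambda=(n/m)^{1/\gamma}=o(1)$. For $n\ge2$ we have $(n-1)/n\ge(n/m)^2$, so $D\ge D_{m-1}\ge\lambda^2$. By (3.1),
$$W^{3/4}\le O(1)(D\lambda)^{3/4}\le O(1)\,D\lambda^{1/4}=o(1)\,D .$$
Now (A.1) with $k=m-1$ gives $cD/2\le o(1)D$, so $c=o(1)$. Then (A.1) with $k=m$ gives $H\ge\log m!-o(1)$. This contradicts the bound $H\le\log(m-1)!+o(1)$ of case (i).

Hence case (ii) holds, and so does (4.4). Since $D\le2n$, we get $\mu\le2n\gamma$. From (A.1) with $k=m+1$,
$$cD_{m+1}\ge\log(m+1)!-H\ge\log3-o(1)\ge1,$$
so $1/c\le D_{m+1}\le N2^{1/\gamma}$. Finally, (4.4), (A.1) with $k=m$, and (3.1) give
$$\frac{\mu}{2\gamma}\le D-n\le\frac{4N^2W^{3/4}}{c}\le O(1)\,(2\sqrt\mu)^{1/\gamma}\mu^{1/(4\gamma)}\le O(1)\,\mu .$$
The last step holds once $\gamma\le1/4$ and $\mu\le1/4$. For small $\gamma$ it follows that $\mu=0$ and $D\le n$, so the network is a $\tau_m$. ∎

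**Theorem A.2.** *Let $0<\gamma<\Gamma_N$, let $G$ contain a source–sink path of length $m$, and let $c_{m+1,m}\le c\le c_{m,m-1}$. The optimal networks are precisely the uniform paths in $G$ of length $m$, together with any of length $m+1$ if $c=c_{m+1,m}$, and any of length $m-1$ if $c=c_{m,m-1}$.*

*Proof.* The quantity
$$\frac{D_{k+1}-D_k}{k}=\frac{1+1/\gamma}{C^{1/\gamma}}\int_0^1(k-u)^{1/\gamma-1}\Big(1-\frac uk\Big)\,du$$
increases with $k\ge1$, while $\log(k+1)/k$ strictly decreases. Hence $c_{k+1,k}$ strictly decreases, a fact obtained in [5, Section 5.4] from digamma estimates. Since
$$\Theta_{k+1}-\Theta_k=(D_{k+1}-D_k)(c-c_{k+1,k}),$$
the sequence $\Theta_k$ is least at $k=m$, with ties exactly as listed. This least value is attained in $G$ by $\tau_m$. By Proposition A.1, every network of no greater cost is a uniform path. ∎
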